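\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\MT}{\mathbb{T}}
\newcommand{\Lm}{\Lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title{Distortion Bounds for Reconstruction Trees from Cell Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

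\begin{abstract}
We give a short, elementary proof of the finite sample bound of Cecini,
De~Vito and Rosasco on the expected distortion of reconstruction trees. The
only random quantities it controls are the numbers of samples in the cells of
one fixed partition, and its only probabilistic tool is Markov's inequality.
The original statement omits the error caused by truncating the tree, and is
false when the truncation is too shallow. Our bound has explicit constants,
holds for all values of the parameters, and includes this error, which is also
a lower bound on the distortion. As a consequence, it yields the original
inequality wherever that inequality is true and not vacuous.
\end{abstract}

\section{Introduction}

Vector quantization summarizes a distribution on $\R^D$ by finitely many
points. Reconstruction trees, introduced by Cecini, De~Vito and
Rosasco~\cite{cdr}, learn such a summary from a sample. They start from a tree
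of nested partitions and refine wherever a split lowers the empirical error by
at least $\eta^2$. The method descends from the tree-based regression
estimators of~\cite{binev} and from adaptive geometric multi-resolution
analysis (GMRA)~\cite{lima}. The main result of~\cite{cdr}, Theorem~7, is a
tail bound on the expected distortion of the output.\footnote{Theorem numbers
and all comments on \cite{cdr} refer to the arXiv version.} Its proof, the only
one we know of, splits the error in four terms and uses more than a dozen
auxiliary results.

In this paper we prove the bound by a direct argument. Splitting a cell can
gain at most its empirical mass times its squared diameter. Hence there is a
partition, independent of the data, whose cells the algorithm does not split
unless one of them receives too many samples. These cells are small, so the
distortion of any quantizer that is constant on them is essentially determined
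by their masses. One estimate on the cell counts therefore both confines the
algorithm and makes expected and empirical distortion comparable. The empirical
distortion is then bounded by the thresholding rule itself.

The statement needs one correction. The algorithm stops at a depth governed by
a parameter $\gamma$, and \cite[Thm.~7]{cdr} is asserted for all $\gamma>0$. In
that generality it is false. We prove it as printed for all $\gamma$ above an
explicit, sharp threshold, and also under the condition on which the original
proof tacitly relies. Both results follow from a single bound that is valid for
every $\gamma$.

Sections~\ref{sec:vq} and~\ref{sec:msvq} set up the problem and the algorithm
and review earlier work. Section~\ref{sec:ass} gives the assumptions. The
results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. No result from the cited papers is used in the
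proofs.

\section{Vector quantization \& distortion}\label{sec:vq}

Let $\X\subset\R^D$ have diameter at most $1$, let $X_1,\dots,X_n$ be
independent samples from a Borel probability measure $\rho$ on $\X$, and let
$\wh\rho=\frac1n\sum_i\delta_{X_i}$. A quantizer is a map $F:\X\to\R^D$ that is
constant on each cell of a finite Borel partition. Its expected and empirical
distortions are
\[
\Er[F]=\int_\X\norm{x-F(x)}^2d\rho(x),\qquad
\wh\Er[F]=\int_\X\norm{x-F(x)}^2d\wh\rho(x).
\]
For a Borel set $I\subset\X$ put $\rho_I=\rho(I)$, $\wh\rho_I=\wh\rho(I)$ and
\begin{equation}\label{eq:local}
\Er_I=\min_{c\in\R^D}\int_I\norm{x-c}^2d\rho(x),\qquad
\wh\Er_I=\min_{c\in\R^D}\int_I\norm{x-c}^2d\wh\rho(x).
\end{equation}
The minima are attained at the centers of mass $c_I$ and $\wh c_I$ of $I$ under
$\rho$ and $\wh\rho$. When the relevant mass is zero, the center is an
arbitrary prescribed point of $\X$. Every center is an average of points of
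$\X$, so it lies within distance $1$ of each point of $\X$.

\section{Multi-scale vector quantization via reconstruction trees}
\label{sec:msvq}

We recall the construction of~\cite{cdr} and then locate our argument in the
literature.

\subsection{Partition trees and subtrees}

A partition tree $\MT$ is a sequence $\Lm_0=\{\X\},\Lm_1,\Lm_2,\dots$ of finite
Borel partitions of $\X$ in which every $I\in\Lm_j$ is the union of a family
$\mathcal C(I)\subset\Lm_{j+1}$ of at most $a$ children. Here $a>1$ is fixed,
and $j_I=j$ is the depth of $I$. Cells of different depths count as different
nodes.

A subtree is a set $\T$ of cells that contains the root $\X$ and is closed
under taking parents. Its outer leaves $\Lm(\T)$ are the cells outside $\T$
whose parent is in $\T$. If $\T$ is finite, each branch from the root exits
$\T$ exactly once. Thus $\Lm(\T)$ is a partition of $\X$ into at most
$a\,\sharp\T$ cells, and every cell outside $\T$ is contained in an outer leaf.
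In particular, enlarging $\T$ refines $\Lm(\T)$. We write $P_\T$ and $\wh P_\T$
for the quantizers equal to $c_J$ and $\wh c_J$, respectively, on each
$J\in\Lm(\T)$.

\subsection{Reconstruction trees}

The gains from splitting a cell $I$ are
\[
\eps_I^2=\Er_I-\sum_{J\in\mathcal C(I)}\Er_J,\qquad
\wh\eps_I^{\,2}=\wh\Er_I-\sum_{J\in\mathcal C(I)}\wh\Er_J ,
\]
which are nonnegative by~\eqref{eq:local}. The sum of $\eps_I^2$ over a finite
subtree $\T$ telescopes to $\Er_\X-\Er[P_\T]$, and likewise for $\wh\rho$. So,
for finite subtrees $\T\subset\T'$,
\begin{equation}\label{eq:tele}
\Er[P_\T]=\Er[P_{\T'}]+\sum_{I\in\T'\setminus\T}\eps_I^2,\qquad
\wh\Er[\wh P_\T]=\wh\Er[\wh P_{\T'}]+\sum_{I\in\T'\setminus\T}\wh\eps_I^{\,2}.
\end{equation}
Given $\gamma,\eta>0$, let $j_n=\lfloor\gamma\ln n/\ln a\rfloor$. The
reconstruction tree $\wh\T_\eta$ is the smallest subtree containing all cells
with $j_I\le j_n$ and $\wh\eps_I\ge\eta$. The algorithm returns
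$\wh P_\eta=\wh P_{\wh\T_\eta}$.

\subsection{Comparison with related work}

\paragraph{Regression trees and GMRA}
The proof in~\cite{cdr} follows a scheme from~\cite{binev} that is also used
in~\cite{lima}. It traps $\wh\T_\eta$ between the trees obtained by
thresholding the true gains $\eps_I$ at $2\eta$ and at $\eta/2$. For this it
shows that $\wh c_I$ and $\wh\eps_I$ concentrate around $c_I$ and $\eps_I$,
using a Bernstein inequality for random vectors and an inequality for
self-bounding functions. Our proof needs no concentration of centers or gains.
It does keep three elementary ideas from~\cite{cdr}: telescoping the gains,
bounding a local error by mass times squared diameter, and bounding the size of
a tree by its width times its depth. The need to account for truncation is
familiar from~\cite{binev,lima}.

\paragraph{Adaptive partitions}
Our fixed partition comes from subdividing until a monotone set function drops
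below a threshold, a device of Birman and Solomjak~\cite{bs}. With mass times a
power of the cell size as the set function, it is used to quantize a known
measure in~\cite{knz,kn}. Here it serves only in the analysis.

\paragraph{Empirical risk minimization}
Comparing empirical and expected squared errors up to a constant factor and an
additive term is standard in least squares regression; see
\cite[Ch.~11]{gkkw}, where this is done with covering numbers. In the present
problem it reduces to Chernoff's method~\cite{chernoff} for binomial variables.

\section{General assumptions}\label{sec:ass}

Let $d_I=\inf\{\diam(I\setminus Z):\rho(Z)=0\}$ be the essential diameter of a
cell $I$, where $\diam\emptyset=0$. Throughout we make the same hypothesis
as~\cite{cdr}.

\begin{assumption}\label{ass}
There are $s,C_1,C_2>0$ and $b>1$ such that
\[
d_I\le C_1\rho_I^{\,s}\qquad\text{and}\qquad d_I\le C_2\,b^{-j_I}
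\qquad\text{for all } I\in\MT.
\]
\end{assumption}

The basic example is the dyadic tree on a cube of $\R^D$, with a density
bounded above and away from zero. There $a=2^D$, $b=2$ and $s=1/D$. On a
compact connected $d$-dimensional submanifold, with such a density, one can
choose a tree with $s=1/d$ \cite[Prop.~6]{cdr}.

Take a minimizing sequence of null sets for each of the countably many cells,
and let $Z$ be the union of them all. Then $\rho(Z)=0$ and
$d_I=\diam(I\setminus Z)$ for every $I$. Almost surely no sample lies in $Z$,
and we assume this in all upper bounds. Clearly $d_I$ is monotone under
inclusion, and taking $c\in I\setminus Z$ in~\eqref{eq:local} gives
\begin{equation}\label{eq:diam}
\Er_I\le\rho_I d_I^2,\qquad
\wh\eps_I^{\,2}\le\wh\Er_I\le\wh\rho_I d_I^2 .
\end{equation}
(If $I\subset Z$, all these quantities vanish.)

The constants hidden in $\lesssim$ and $\gtrsim$ depend only on $s,b,C_1,C_2$
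and on an exponent $\sigma\in(0,s)$, unless otherwise stated.

\section{Main result}\label{sec:main}

The bound involves two deterministic quantities,
\[
N_\eta=1+\Big(\frac{2C_1}{\eta}\Big)^{\frac{2}{2s+1}}
\max\Big\{1,\log_b\frac{2C_2}{\eta}\Big\},
\qquad
\tau_n=\sum_{I\in\Lm_{j_n+1}}\Er_I .
\]
The first satisfies
\begin{equation}\label{eq:N}
N_\eta\lesssim\eta^{-\frac{2}{2s+1}}\ln\frac2\eta
\lesssim\eta^{-\frac{2}{2\sigma+1}}\qquad(0<\eta\le1,\ 0<\sigma<s).
\end{equation}
The second is the truncation error: the least expected distortion of a
quantizer that is constant on the cells of $\Lm_{j_n+1}$. Since $\wh P_\eta$ is
such a quantizer,
\begin{equation}\label{eq:lower}
\Er[\wh P_\eta]\ge\tau_n\qquad\text{for every sample.}
\end{equation}

\begin{theorem}\label{main}
For all $n\ge1$ and all $\gamma,\eta,t>0$,
\begin{equation}\label{eq:main}
\PP{\Er[\wh P_\eta]\ge16\,\tau_n+11\,N_\eta\,\eta^2(1+t)}
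\le2aN_\eta\exp\Big(-\frac{n\eta^2}{2}\min\Big\{1,\frac ta\Big\}\Big).
\end{equation}
\end{theorem}

The inequality asserted in \cite[Thm.~7]{cdr}, for $0<\sigma<s$, is
\begin{equation}\label{eq:cdr}
\PP{\Er[\wh P_\eta]\gtrsim\eta^{\frac{4\sigma}{2\sigma+1}}(1+t)}
\lesssim\eta^{-\frac{2}{2\sigma+1}}e^{-c_\MT n\eta^2t}
+\big(n^\gamma+\eta^{-\frac{2}{2\sigma+1}}\big)e^{-c_an\eta^2},
\end{equation}
where $c_a=\frac1{128(a+1)}$ and $c_\MT>0$ depends on the tree.

\begin{corollary}\label{cor}
Let $n\ge1$, $\gamma,\eta,t>0$ and $0<\sigma<s$. Then~\eqref{eq:cdr} holds,
with $c_\MT=1/(2a^2)$, under any one of the following conditions:
\begin{enumerate}[a)]
\item $\tau_n\le K\eta^{\frac{4\sigma}{2\sigma+1}}(1+t)$, in which case the
constant in $\gtrsim$ also depends on $K$;
\item $\eps_I<2\eta$ for all cells with $j_I>j_n$;
\item $\gamma\ge\gamma_\sigma:=\frac{\sigma}{2\sigma+1}\log_ba$.
\end{enumerate}
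\end{corollary}

Condition c) places no restriction on $n$, $\eta$ or $t$. For dyadic cubes
$\gamma_\sigma<D/(D+2)$, so it covers every $\gamma\ge1$. If
$\gamma\ge\max\{1,\gamma_\sigma\}$ and $\beta>0$, substituting
$\eta^2=(\gamma+\beta)\ln n/(c_an)$ in~\eqref{eq:cdr} gives the rate
$(\ln n/n)^{2\sigma/(2\sigma+1)}$ of \cite[Cor.~8]{cdr}. By the first
inequality in~\eqref{eq:N}, Theorem~\ref{main} also covers the endpoint
$\sigma=s$, at the cost of a logarithmic factor.

\subsection{Truncation error}

Some condition on the depth is necessary, and the threshold in c) cannot be
lowered in general.

\begin{proposition}\label{counter}
For each integer $k\ge1$ there are a tree and a distribution satisfying
Assumption~\ref{ass}, with $a=2^k$, $b=2$ and $s=C_1=C_2=1$, that have the
following property. If $0<\sigma<1$ and $0<\gamma<\gamma_\sigma$, no choice of
constants makes~\eqref{eq:cdr} true for all $n$, $\eta$ and $t$.
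\end{proposition}

Since $k$ is arbitrary, a universal requirement such as $\gamma>1$ would not be
enough. The gap in~\cite{cdr} is in the proof of Proposition~25, which treats a
cell with $\eps_I\ge2\eta$ as missing from $\wh\T_\eta$ only if its gain is
badly estimated. Such a cell is also missing when it lies deeper than $j_n$.
Condition b) is exactly what excludes this.

Corollary~\ref{cor} loses nothing of the original statement that is true.
Indeed, suppose that~\eqref{eq:cdr} holds on some set of parameters, with
constant $K$ in $\gtrsim$. At each point of that set, either a) holds, or
by~\eqref{eq:lower} the event in~\eqref{eq:cdr} is certain. In the second case
the asserted upper bound on its probability is at least $1$, so there is
nothing to prove.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Thm.~\ref{main}]
Put $N=N_\eta$, $u=\eta^2\min\{1,t/a\}$ and
$\delta=\big(\eta/(2C_1)\big)^{2/(2s+1)}$. Then $C_1^2\delta^{2s+1}=\eta^2/4$
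and $1/\delta\le N$.

\medskip\noindent\emph{A) A fixed partition.}
Since $\rho_Id_I^2$ is monotone under inclusion,
\[
\Sc=\{\X\}\cup\{I\in\MT:\rho_Id_I^2\ge\eta^2/4\}
\qquad\text{and}\qquad
\Sc_n=\{I\in\Sc:j_I\le j_n\}
\]
are subtrees. By Assumption~\ref{ass}, a cell $I\in\Sc$ other than the root has
$\rho_I\ge\delta$ and $1\le j_I\le\log_b(2C_2/\eta)$. There are at most
$1/\delta$ such cells at each depth, so $\sharp\Sc\le N$. The partition
$\Pi=\Lm(\Sc)$ therefore has at most $aN$ cells, and
\begin{equation}\label{eq:leaves}
\rho_Jd_J^2<\frac{\eta^2}4,\qquad
d_J^2\le\frac{\eta^2}{4\delta}\le\frac{N\eta^2}{4}\qquad(J\in\Pi).
\end{equation}
The first bound holds because $J\notin\Sc$. The second follows from the first
if $\rho_J\ge\delta$, and from $d_J\le C_1\rho_J^{\,s}$ if $\rho_J<\delta$.

\medskip\noindent\emph{B) Cell counts.}
For $\lambda=\pm1$, independence gives
\[
\E\,e^{\lambda n\wh\rho_J}=\big(1+\rho_J(e^\lambda-1)\big)^n
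\le e^{n\rho_J(e^\lambda-1)}.
\]
As $e-1\le2$ and $e^{-1}-1\le-\frac12$, both $e^{n(\wh\rho_J-2\rho_J)}$ and
$e^{n(\rho_J/2-\wh\rho_J)}$ have mean at most $1$. By Markov's inequality, each
exceeds $e^{nu/2}$ with probability at most $e^{-nu/2}$. Hence
\begin{equation}\label{eq:counts}
\wh\rho_J\le2\rho_J+\frac u2\qquad\text{and}\qquad\rho_J\le2\wh\rho_J+u
\qquad\text{for all }J\in\Pi,
\end{equation}
except with probability at most $2aNe^{-nu/2}$, which is the right-hand side
of~\eqref{eq:main}. From now on we fix a sample satisfying~\eqref{eq:counts}.

\medskip\noindent\emph{C) The algorithm splits no cell of $\Pi$.}
A cell $I\notin\Sc$ is contained in some $J\in\Pi$. By~\eqref{eq:diam},
\eqref{eq:counts}, \eqref{eq:leaves} and $d_J\le1$,
\[
\wh\eps_I^{\,2}\le\wh\rho_Jd_J^2\le2\rho_Jd_J^2+\frac u2<\eta^2 .
\]
Thus $\wh\T_\eta\subset\Sc_n\subset\Sc$. Consequently both $\wh P_\eta$ and
$Q:=P_{\Sc_n}$ are constant on each cell of $\Pi$.

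\medskip\noindent\emph{D) The two distortions are comparable.}
Let $F$ be $\wh P_\eta$ or $Q$. Take $J\in\Pi$ with $J\not\subset Z$; the other
cells have no mass under either measure. Let $c$ be the value of $F$ on $J$ and
let $m=\inf_{y\in J\setminus Z}\norm{y-c}$. Then $m\le1$, and
$m\le\norm{x-c}\le m+d_J$ on $J\setminus Z$. By~\eqref{eq:counts}
and~\eqref{eq:leaves},
\begin{align*}
\int_J\norm{x-c}^2d\rho
&\le2\rho_Jm^2+2\rho_Jd_J^2
\le4\wh\rho_Jm^2+2u+2\rho_Jd_J^2\\
&\le4\int_J\norm{x-c}^2d\wh\rho+2u+\rho_J\frac{N\eta^2}{2}.
\end{align*}
The same holds with $\rho$ and $\wh\rho$ exchanged. Summing over $J$ and using
$u\,\sharp\Pi\le tN\eta^2$, we get
\begin{equation}\label{eq:compare}
\Er[F]\le4\wh\Er[F]+R,\qquad\wh\Er[F]\le4\Er[F]+R,
\qquad\text{where } R=\big(2t+\tfrac12\big)N\eta^2 .
\end{equation}

\medskip\noindent\emph{E) Conclusion.}
By the thresholding rule, each of the at most $N$ cells of
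$\Sc_n\setminus\wh\T_\eta$ has $\wh\eps_I<\eta$. So~\eqref{eq:tele} and the
minimality in~\eqref{eq:local} give
\[
\wh\Er[\wh P_\eta]\le\wh\Er[\wh P_{\Sc_n}]+N\eta^2\le\wh\Er[Q]+N\eta^2 .
\]
An outer leaf of $\Sc_n$ has depth $j_n+1$ or belongs to $\Pi$.
So~\eqref{eq:diam} and~\eqref{eq:leaves} give
\[
\Er[Q]\le\tau_n+\sum_{J\in\Pi}\rho_Jd_J^2\le\tau_n+\frac{N\eta^2}4 .
\]
Combining these two bounds with~\eqref{eq:compare}, first for $\wh P_\eta$ and
then for $Q$, we obtain
\[
\Er[\wh P_\eta]\le4\wh\Er[Q]+4N\eta^2+R
\le16\,\Er[Q]+4N\eta^2+5R
\le16\,\tau_n+\big(\tfrac{21}2+10t\big)N\eta^2 .
\]
This is less than $16\tau_n+11N\eta^2(1+t)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
Since $\Er[\wh P_\eta]\le1$, the event in~\eqref{eq:cdr} is empty for
$\eta\ge1$ once its constant is at least $1$. If $n\eta^2<1$, the right-hand
side of~\eqref{eq:cdr} is at least $e^{-1}$. We may thus assume
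$n^{-1/2}\le\eta<1$. By~\eqref{eq:N},
$N_\eta\eta^2\lesssim\eta^{4\sigma/(2\sigma+1)}$.

a) With a large enough constant, the event in~\eqref{eq:cdr} is contained in
the event in~\eqref{eq:main}. A probability bounded by $y$ is also bounded by
$y^{1/a}$, and $(2aN_\eta)^{1/a}\le3N_\eta$. Hence the probability is at most
\[
3N_\eta\big(e^{-n\eta^2t/(2a^2)}+e^{-n\eta^2/(2a)}\big).
\]
Now use~\eqref{eq:N} and $1/(2a)\ge c_a$.

b) Let $\Sc$ and $\Sc_n$ be as above. The quantizer $P_{\Sc_n}$ is constant on
the cells of $\Lm_{j_n+1}$, so \eqref{eq:tele}, \eqref{eq:diam}
and~\eqref{eq:leaves} give
\[
\tau_n\le\Er[P_{\Sc_n}]=\Er[P_\Sc]+\sum_{I\in\Sc\setminus\Sc_n}\eps_I^2
\le\tfrac14N_\eta\eta^2+4N_\eta\eta^2
\lesssim\eta^{\frac{4\sigma}{2\sigma+1}}.
\]
Thus a) applies.

c) By~\eqref{eq:diam}, Assumption~\ref{ass} and $j_n+1>\gamma\ln n/\ln a$,
\[
\tau_n\le C_2^2\,b^{-2(j_n+1)}\le C_2^2\,n^{-2\gamma/\log_ba}
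\le C_2^2\,n^{-\frac{2\sigma}{2\sigma+1}}
\le C_2^2\,\eta^{\frac{4\sigma}{2\sigma+1}},
\]
and a) applies again.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{counter}]
Let $\rho$ be uniform on $\X=[0,1)$. For $j\ge1$, let $\Lm_j$ consist of the
half-open dyadic intervals of length $2^{-(k+j-1)}$. The root has $2^k$
children, every other cell has two, and $d_I=\rho_I\le2^{-j_I}$. So
Assumption~\ref{ass} holds with the stated constants, and
$\gamma_\sigma=k\sigma/(2\sigma+1)$. Since $2^{kj_n}\le n^\gamma$,
\[
\tau_n=\frac{4^{-(k+j_n)}}{12}\ge\frac{4^{-k}}{12}\,n^{-2\gamma/k}.
\]
Take $t=1$ and $\eta=(\ln n)/\sqrt n$. If $\gamma<\gamma_\sigma$, then
$\tau_n/\eta^{4\sigma/(2\sigma+1)}\to\infty$. By~\eqref{eq:lower}, the
left-hand side of~\eqref{eq:cdr} equals $1$ for all large $n$, whatever the
constant. The right-hand side tends to $0$, because $n\eta^2=(\ln n)^2$ and the
prefactors grow at most polynomially.
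\end{proof}

\section{Conclusions}

The distortion bound for reconstruction trees follows from the cell counts of
one fixed partition. The union bound runs over that partition only, so the
factor $n^\gamma$ is absent from~\eqref{eq:main} and the analysis does not need
the truncation at all. For the untruncated algorithm the same proof applies
with $\Sc_n=\Sc$ and $\tau_n=0$.

The argument relies on the fact that the function being approximated is the
identity, observed without noise. It would be interesting to know whether a
similar shortcut exists for the piecewise linear approximations
of~\cite{lima}, whose local error can be far smaller than mass times squared
diameter.

\begin{thebibliography}{9}

\bibitem{binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, and V.~Temlyakov.
\newblock Universal algorithms for learning theory part~I: piecewise constant
functions.
\newblock {\em J. Mach. Learn. Res.}, 6:1297--1321, 2005.

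\bibitem{bs}
M.~\v{S}. Birman and M.~Z. Solomjak.
\newblock Piecewise-polynomial approximations of functions of the classes
$W_p^\alpha$.
\newblock {\em Math. USSR-Sb.}, 2(3):295--317, 1967.

\bibitem{cdr}
E.~Cecini, E.~De~Vito, and L.~Rosasco.
\newblock Multi-scale vector quantization with reconstruction trees.
\newblock arXiv:1907.03875, 2019. Later published in {\em Information and
Inference}.

\bibitem{chernoff}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on
the sum of observations.
\newblock {\em Ann. Math. Statist.}, 23(4):493--507, 1952.

\bibitem{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\newblock {\em A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, 2002.

\bibitem{kn}
M.~Kesseb\"ohmer and A.~Niemann.
\newblock Exact asymptotic order for generalised adaptive approximations.
\newblock arXiv:2312.16644.

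\bibitem{knz}
M.~Kesseb\"ohmer, A.~Niemann, and S.~Zhu.
\newblock Quantization dimensions of compactly supported probability measures
via R\'enyi dimensions.
\newblock arXiv:2205.15776.

\bibitem{lima}
W.~Liao and M.~Maggioni.
\newblock Adaptive geometric multiscale approximations for intrinsically
low-dimensional data.
\newblock {\em J. Mach. Learn. Res.}, 20(98), 2019.

\end{thebibliography}

\end{document}
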